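# Sequential Smoothing with Applications to the Sample Complexity of Finding Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of samples needed to find an $\epsilon$-stationary point of a smooth convex risk is determined up to an iterated logarithm, in the statistical learning model where each sampled convex loss is known in full. Let $\sigma^2$ be the gradient variance, $H$ the smoothness of the risk, $R$ the distance to a minimizer, and $\kappa=HR/\epsilon$. A method that follows a slowly changing sequence of smoothed problems, spending samples only on the change between them, is shown to need $O(\sigma^2\epsilon^{-2}\ln\kappa)$ samples. Every method is shown to need $\Omega(\sigma^2\epsilon^{-2}\ln\kappa/\ln\ln\kappa)$ samples. The previous bounds were $O(\sigma^2\epsilon^{-2}\ln^3\kappa)$ and $\Omega(\sigma^2\epsilon^{-2})$. In particular, the dependence on smoothness cannot be removed, which settles a question left open by Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth.

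## 1 Introduction

Consider a learner who wants a nearly stationary point of the risk

$$f(x)\triangleq\mathbb E_{z\sim p}[\ell(x,z)]$$

where each loss $\ell(\cdot,z)$ is convex on a Euclidean space. The learner receives $K$ independent losses $\ell(\cdot,z_1),\dots,\ell(\cdot,z_K)$ as complete functions, and may use unlimited computation and randomness. Its output $\hat x$ is judged by the criterion

$$\mathbb E\|\nabla f(\hat x)\|\le\epsilon. \tag{1}$$

The gradients of the losses have variance at most $\sigma^2$, the gradient of $f$ is $H$-Lipschitz, and $f$ has a minimizer of norm at most $R$. The *sample complexity* $K^*$ is the least $K$ such that, in every dimension, some learner achieves (1) on all such problems. Put $\kappa\triangleq HR/\epsilon$.

Foster et al. [2] proved that $K^*$ is $\Omega(\sigma^2/\epsilon^2)$ and $O(\sigma^2\epsilon^{-2}\ln^3\kappa)$. They removed the dependence on $H$ in one dimension and left open whether this is possible in general. If it were, smoothness would be only a computational requirement for finding stationary points.

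We show that it is also a statistical requirement. There are absolute constants $c,C,\kappa_0>0$ such that, for $\sigma\ge10\epsilon$ and $\kappa\ge\kappa_0$,

$$c\,\frac{\sigma^2}{\epsilon^2}\,\frac{\ln\kappa}{\ln\ln\kappa}\;\le\;K^*\;\le\;C\,\frac{\sigma^2}{\epsilon^2}\,\ln\kappa. \tag{2}$$

Section 2 proves the upper bound, and Sections 3 and 4 prove the lower bound. We do not close the remaining factor of $\ln\ln\kappa$.

### 1.1 Related Work

Our sequential framing follows the *adaptive sequential optimization* of Wilson and Veeravalli [1]. They solve slowly changing stochastic problems by warm starts, estimate the change from data, and let the size of that change govern the sampling effort. Our upper bound also estimates changes, with a fixed batch size, along an artificial sequence whose squared changes have a bounded sum. They also identify the difficulty of estimating a gradient with the same samples that produced the iterate. In our lower bound, a similar difficulty is an obstruction for all learners.

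The upper bound of [2] uses Allen-Zhu's *recursive regularization* [3], which remains a standard tool for making gradients small [4]. We keep its geometric schedule. Our recursive estimate has the form of SARAH [5], and it differences across approximation levels as in multilevel Monte Carlo [6]. Averages of Moreau envelopes were used for optimization in [7].

For a *local first-order oracle*, [2] gives a lower bound of order $\sigma^2\epsilon^{-2}\ln\kappa$ through noisy binary search. That argument does not apply when whole losses are observed. Areces, Duchi and Sommers [8] give procedures for finding stationary points of nonsmooth stochastic convex problems. Our concern is with sample bounds that hold uniformly in the dimension.

The lower bound borrows from *adaptive data analysis* and *fingerprinting*. Accurate estimates must correlate with individual samples [9], and an adversary can use this to discard samples one at a time [10, 11]. These ideas have been applied to gradient estimation and memorization in convex optimization [12, 13]. Two further obstacles arise here. The learner sees each loss at every point, so it can inspect the consequences of an answer before giving it. The adversary must also be encoded in convex losses with controlled smoothness.

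## 2 Finding Stationary Points With Fresh Samples

The class of problems is specified by the following assumptions.

**A.1** Each $\ell(\cdot,z)$ is convex and differentiable. For all $x$, $\mathbb E\nabla\ell(x,z)=\nabla f(x)$ and $\mathbb E\|\nabla\ell(x,z)-\nabla f(x)\|^2\le\sigma^2$.

**A.2** The gradient of $f$ is $H$-Lipschitz.

**A.3** The risk $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

*Remarks:* Only the risk needs a bound on its smoothness. We use standard facts about proximal maps and convex conjugates, which can be found in [14].

Set $\delta=\epsilon/11$ and $b=\max\{1,\lceil\sigma^2/\delta^2\rceil\}$. A *batch loss* $L$ is the average of $b$ independent losses, so its gradient has variance at most $\delta^2$. Define

$$\operatorname{prox}_{\lambda L}(x)\triangleq\arg\min_y\Big\{L(y)+\frac{\|y-x\|^2}{2\lambda}\Big\},\qquad G_\lambda(x,L)\triangleq\frac{x-\operatorname{prox}_{\lambda L}(x)}{\lambda}.$$

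The vector $G=G_\lambda(x,L)$ is the gradient of the Moreau envelope of $L$, and it satisfies

$$G=\nabla L(x-\lambda G). \tag{3}$$

The problem at time $n$ is to make $\mathbb E_L G_{\lambda_n}(x,L)$ small, where $\lambda_n\triangleq(7/9)^nR/\delta$. We first relate these problems to $f$.

**Lemma 1.** *Fix $x$ and $\lambda>0$, and let $y=\operatorname{prox}_{\lambda f}(x)$. Then $\mathbb E\|G_\lambda(x,L)-\nabla f(y)\|^2\le\delta^2$. In particular, $G_\lambda(x,L)$ has variance at most $\delta^2$, and its mean is within $\delta$ of $\nabla f(y)$.*

*Proof.* Write $G=G_\lambda(x,L)$. Since $y=x-\lambda\nabla f(y)$, monotonicity of $\nabla L$ and (3) give $\langle G-\nabla L(y),\nabla f(y)-G\rangle\ge0$. Hence

$$\|G-\nabla f(y)\|^2\le\langle\nabla L(y)-\nabla f(y),\,G-\nabla f(y)\rangle .$$

It follows that $\|G-\nabla f(y)\|\le\|\nabla L(y)-\nabla f(y)\|$. Now square and take expectations. ∎

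### 2.1 Estimating the Change Between Problems

Start from $x_0=0$ and $g_0=0$. At time $n\ge1$, draw a fresh batch loss $L_n$ and set

$$\begin{aligned}
x_n&=x_{n-1}-\tfrac12(\lambda_{n-1}+\lambda_n)\,g_{n-1},\\
\Delta_n&=G_{\lambda_n}(x_n,L_n)-G_{\lambda_{n-1}}(x_{n-1},L_n),\\
g_n&=g_{n-1}+\Delta_n .
\end{aligned}\tag{4}$$

Each step solves two regularized empirical risk problems on the same batch. The next lemma charges the estimated change $\Delta_n$ to an increase in the squared norm of the smoothed gradient.

**Lemma 2.** *For every $n\ge1$,*

$$\|g_n\|^2+\|\Delta_n\|^2\le\|g_{n-1}\|^2+\tfrac14\Big(\|G_{\lambda_n}(x_n,L_n)\|^2-\|G_{\lambda_{n-1}}(x_{n-1},L_n)\|^2\Big).$$

*Proof.* Write $G'=G_{\lambda_n}(x_n,L_n)$, $G=G_{\lambda_{n-1}}(x_{n-1},L_n)$ and $\eta=(\lambda_{n-1}+\lambda_n)/2$. Since $\lambda_{n-1}=9\eta/8$ and $\lambda_n=7\eta/8$,

$$\lambda_nG'-\lambda_{n-1}G=\eta\Delta_n-\tfrac{\eta}{8}(G'+G).$$

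By (3) and monotonicity of $\nabla L_n$,

$$0\le\langle\Delta_n,\;x_n-x_{n-1}-\lambda_nG'+\lambda_{n-1}G\rangle=-\eta\langle\Delta_n,g_{n-1}\rangle-\eta\|\Delta_n\|^2+\tfrac\eta8\big(\|G'\|^2-\|G\|^2\big).$$

The claim follows because $\|g_n\|^2+\|\Delta_n\|^2=\|g_{n-1}\|^2+2\langle\Delta_n,g_{n-1}\rangle+2\|\Delta_n\|^2$. ∎

### 2.2 Combining the Estimates Over Time

Let $\bar g_n\triangleq\mathbb E_LG_{\lambda_n}(x_n,L)$, where $L$ is an independent batch loss. We now show that the estimation errors do not accumulate with $n$.

**Lemma 3.** *For every $n\ge1$, $\mathbb E\|\bar g_n\|^2\le17\delta^2$.*

*Proof.* Put $P_n=\mathbb E\|G_{\lambda_n}(x_n,L)\|^2$. All second moments below are finite by induction, since $G_\lambda$ is Lipschitz in $x$. Lemma 1 gives $P_n\le\delta^2+\mathbb E\|\bar g_n\|^2$.

The batch $L_i$ is independent of $(x_{i-1},x_i)$, so the expectations in Lemma 2 telescope:

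$$\mathbb E\|g_n\|^2+\sum_{i=1}^n\mathbb E\|\Delta_i\|^2\le\tfrac14(P_n-P_0)\le\tfrac14\big(\delta^2+\mathbb E\|\bar g_n\|^2\big). \tag{5}$$

Given $L_1,\dots,L_{i-1}$, the mean of $\Delta_i$ is $\bar g_i-\bar g_{i-1}$. Thus $g_i-\bar g_i$ is a martingale, and

$$\mathbb E\|g_n-\bar g_n\|^2\le\|\bar g_0\|^2+\sum_{i=1}^n\mathbb E\|\Delta_i\|^2. \tag{6}$$

Let $y=\operatorname{prox}_{\lambda_0f}(0)$. Comparing $y$ with $x^*$ in the proximal objective gives $\|y\|\le R$, so $\|\nabla f(y)\|=\|y\|/\lambda_0\le\delta$. By Lemma 1, $\|\bar g_0\|\le2\delta$. Combining (5) and (6),

$$\mathbb E\|\bar g_n\|^2\le2\mathbb E\|g_n\|^2+2\mathbb E\|g_n-\bar g_n\|^2\le\tfrac12\big(\delta^2+\mathbb E\|\bar g_n\|^2\big)+8\delta^2 .$$

Rearranging completes the proof. ∎

**Theorem 1.** *Suppose that A.1–A.3 hold and $\kappa\ge1$. Let $T$ be the first time with $\lambda_T\le1/H$. Then $\mathbb E\|\nabla f(x_T)\|\le\epsilon$, and computing $x_T$ takes at most*

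$$4\Big(1+\frac{121\sigma^2}{\epsilon^2}\Big)\ln(11\kappa)$$

*samples.*

*Proof.* Let $y=\operatorname{prox}_{\lambda_Tf}(x_T)$. By A.2 and Lemma 1,

$$\|\nabla f(x_T)\|\le(1+\lambda_TH)\|\nabla f(y)\|\le2(\|\bar g_T\|+\delta).$$

By Lemma 3, the expectation is at most $2(\sqrt{17}+1)\delta\le\epsilon$. The point $x_T$ depends on $T-1\le\ln(11\kappa)/\ln(9/7)\le4\ln(11\kappa)$ batches. ∎

## 3 Using Up Samples

The method (4) discards each batch after one step. To show that re-use cannot help much, we build a problem with very little noise that still requires $D$ samples.

The learner must estimate a hidden vector at each of $D$ levels, and each estimate selects the next estimation problem. An accurate estimate correlates with the noise in some sample. That sample is then routed to a different problem from the rest of the population, and it carries no information about the correct one.

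Throughout Sections 3 and 4, $D$ is an integer exceeding a sufficiently large absolute constant, and $C$ denotes absolute constants independent of $D$. Set

$$s=D^{-3},\quad h=D^{-8},\quad N=D^{18},\quad d=D^{19},\quad\Lambda=d^2/h^2=D^{54},\quad\gamma=D^{-58}.$$

The sample $z$ is uniform on $\{1,\dots,N\}$. The extra index $z=0$ denotes a noiseless reference that is never sampled.

### 3.1 A Tree of Estimation Problems

Fix a smooth function $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\phi(t-k)^2=1$. Let $V$ be the set of points of $(h/\sqrt d)\mathbb Z^d$ with norm at most $2$, and define

$$\phi_v(q)\triangleq\prod_{i=1}^d\phi\big(\sqrt d\,(q_i-v_i)/h\big),\qquad v\in V.$$

For a unit vector $q$ we have $\sum_{v\in V}\phi_v(q)^2=1$, and $\phi_v(q)\neq0$ implies $\|q-v\|\le h$.

Form a tree of depth $D$ with root $o$. Each node $u$ of depth $|u|<D$ has one child $u'=(u,v,k)$ for every $v\in V$ and every integer $k$ with $|k|\le4/h$.

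Independently at each node, draw a uniformly random orthonormal frame $w_{u,0},\dots,w_{u,N}$ in $\mathbb R^d$. The hidden vector is $w_{u,0}$, and each sample has a noisy copy of it:

$$c_{u,0}\triangleq w_{u,0},\qquad c_{u,z}\triangleq w_{u,0}+s\,w_{u,z}\quad(1\le z\le N).$$

For $u'=(u,v,k)$ and $0\le z\le N$, define

$$\tau_{u',z}\triangleq\frac{\langle v,c_{u,z}\rangle}{h}-k,\qquad\omega_{o,z}\triangleq1,\qquad\omega_{u',z}\triangleq\omega_{u,z}\,\min\{1,(2-|\tau_{u',z}|)_+\}.$$

We call $z$ *live* at $u$ if $\omega_{u,z}>0$. An index that is not live at a node is not live at any descendant.

For $|u|<D$ and $q\in\mathbb R^d\setminus\{0\}$, let $T_{u,z}(q)$ be the vector with one $\mathbb R^d$ block for each child of $u$. Its block at $u'=(u,v,k)$ is

$$\omega_{u,z}\,\|q\|\,\phi_v(q/\|q\|)\,\phi(\tau_{u',z})\,c_{u',z}. \tag{7}$$

Put $T_{u,z}(0)=0$. These maps are positively homogeneous, with $\|T_{u,z}(q)\|\le2\|q\|$ and $\|T_{u,0}(q)\|\le\|q\|$.

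**Lemma 4.** *For all frames, all $|u|<D$ and all $q$,*

$$\mathbb E_z\|T_{u,z}(q)-T_{u,0}(q)\|^2\le Cs^2\|q\|^2 .$$

*Proof.* On any edge from $u$ to $u'=(u,v,k)$,

$$\tau_{u',z}-\tau_{u',0}=s\langle v,w_{u,z}\rangle/h. \tag{8}$$

By Bessel's inequality, this has root mean square at most $2s/(h\sqrt N)=2s/D$ over $z$. The weight $\omega_{u,z}$ is a product of at most $D$ factors in $[0,1]$, each $1$-Lipschitz in its $\tau$. So $\omega_{u,z}-\omega_{u,0}$ has root mean square at most $2s$.

Fix $v$. The map $t\mapsto(\phi(t-k))_{k\in\mathbb Z}$ takes values in the unit sphere of $\ell^2$ and is $C$-Lipschitz. Hence the vector $(\omega_{u,z}\phi(\tau_{u',z})c_{u',z})_k$ differs from its value at $z=0$ by at most

$$s+|\omega_{u,z}-\omega_{u,0}|+Cs|\langle v,w_{u,z}\rangle|/h .$$

This has mean square at most $Cs^2$. Multiply by $\|q\|^2\phi_v(q/\|q\|)^2$ and sum over $v$. ∎

### 3.2 Convex Losses on the Tree

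The variable $x$ has one block $x_u\in\mathbb R^d$ for each node. From now on, $x_j$ collects the blocks at depth $j$, and $x_{u+}$ collects the blocks at the children of $u$. We use two rescalings,

$$y_j\triangleq\gamma^{-j}x_j,\qquad Y_j\triangleq\gamma^{-j}y_j .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Define

$$\Psi_{u,z}(q,p)\triangleq\chi\big(\|p\|/\|q\|\big)\langle T_{u,z}(q),p\rangle,\qquad\Psi_{u,z}(0,p)\triangleq0,$$

$$\Phi_j(y,z)\triangleq\chi\big(\gamma^{-j}\|y_j\|\big)\sum_{|u|=j}\Psi_{u,z}(y_u,y_{u+}),$$

and

$$\ell(x,z)\triangleq\tfrac12\|y\|^2-\langle c_{o,z},y_o\rangle-\gamma\sum_{j=0}^{D-1}\Phi_j(y,z). \tag{9}$$

Let $f=\mathbb E_z\ell(\cdot,z)$. Lemma 9 in Appendix A shows that $\nabla_y\Phi_j$ is $C\Lambda$-Lipschitz, has norm at most $C\Lambda\gamma^j$, and vanishes at the origin.

**Lemma 5.** *For all frames, each $\ell(\cdot,z)$ is $\frac12$-strongly convex with $H_0$-Lipschitz gradient, where $H_0\triangleq2\gamma^{-2D}$. Moreover, $\|\nabla f(0)\|\le2$, and for all $x$,*

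$$\mathbb E_z\|\nabla\ell(x,z)-\nabla\ell(x,0)\|^2\le D^{-4}. \tag{10}$$

*Proof.* The terms $\Phi_j$ with even $j$ involve disjoint variables, as do those with odd $j$. So the last term of (9) has a gradient in $y$ with Lipschitz constant at most $C\Lambda\gamma\le1/2$. Thus (9) is $\frac12$-strongly convex and $\frac32$-smooth in $y$. The map $x\mapsto y$ is diagonal with entries in $[1,\gamma^{-D}]$, which gives the first claim. The second follows from $\nabla\ell(0,z)$ having the single nonzero block $-c_{o,z}$.

Differentiation gives $\nabla_p\Psi_{u,z}(y_u,y_{u+})=M_uT_{u,z}(y_u)$, where

$$M_u=\chi(t)I+t\chi'(t)\,\frac{y_{u+}y_{u+}^\top}{\|y_{u+}\|^2},\qquad t=\frac{\|y_{u+}\|}{\|y_u\|}.$$

We take $M_u=I$ if either vector is zero. The matrix $M_u$ does not depend on $z$, has norm at most $C$, and equals $I$ unless $\gamma\|Y_{u+}\|>2\|Y_u\|$. By homogeneity of $T_{u,z}$,

$$\begin{aligned}
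\nabla_{x_0}\ell(x,z)&=Y_0-c_{o,z}+E_0(z),\\
\nabla_{x_j}\ell(x,z)&=Y_j-\chi(\|Y_{j-1}\|)\big(M_uT_{u,z}(Y_u)\big)_{|u|=j-1}+E_j(z),\qquad j\ge1.
\end{aligned}\tag{11}$$

Here $E_D=0$ and $E_j=-\gamma^{1-j}\nabla_{y_j}\Phi_j$ for $j<D$, so $\|E_j(z)\|\le C\Lambda\gamma\le s$.

The cutoff in (11) vanishes when $\|Y_{j-1}\|\ge3$. By Lemma 4, each depth therefore contributes at most $Cs^2$ to the left side of (10). The total is at most $C(D+1)s^2\le D^{-4}$. ∎

Next, we show that a nearly stationary point approximately solves the noiseless recursion. Define the residual $r$ by

$$r_o\triangleq Y_o-w_{o,0},\qquad r_{u+}\triangleq Y_{u+}-T_{u,0}(Y_u).$$

**Lemma 6.** *If $\|\nabla f(x)\|\le1/D$, then $\|r\|\le2/D$.*

*Proof.* By (10), $\|\nabla\ell(x,0)\|\le D^{-1}+D^{-2}$. We prove by induction on $j$ that

$$\|r_j-\nabla_{x_j}\ell(x,0)\|\le2s\qquad\text{and}\qquad\|Y_j\|\le2 .$$

For $j=0$, the first inequality follows from (11). For $j\ge1$, the hypothesis $\|Y_{j-1}\|\le2$ makes the cutoff in (11) equal to $1$, and (11) gives $\|Y_j\|\le C$. The properties of $M_u$ give

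$$\|(M_u-I)T_{u,0}(Y_u)\|\le C\gamma\|Y_{u+}\|.$$

Hence $\|r_j-\nabla_{x_j}\ell(x,0)\|\le C\gamma+s\le2s$.

In either case, the first inequality at depths up to $j$ yields

$$\Big(\sum_{i\le j}\|r_i\|^2\Big)^{1/2}\le D^{-1}+D^{-2}+2s\sqrt{D+1}\le\frac2D. \tag{12}$$

Since $\|T_{u,0}(q)\|\le\|q\|$, we have $\|Y_j\|\le1+\sum_{i\le j}\|r_i\|\le1+2\sqrt{D+1}/D\le2$. This closes the induction, and (12) at $j=D$ is the claim. ∎

### 3.3 Losing One Sample at Each Level

**Lemma 7.** *Fix $S\subset\{1,\dots,N\}$ with $|S|<D$. Let $\hat x$ be any function of the losses $\{\ell(\cdot,z)\}_{z\in S}$ and of independent randomness. Then, over the frames and that randomness,*

$$\mathbb P\{\|\nabla f(\hat x)\|\le1/D\}\le\tfrac14 .$$

*Proof.* Let $Y$ and $r$ correspond to $\hat x$. Put $q_u=Y_u/\|Y_u\|$, or a fixed unit vector if $Y_u=0$. For $u'=(u,v,k)$, put

$$a_{u'}=\phi_v(q_u)\,\phi(\tau_{u',0}).$$

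The numbers $a_{u'}^2$ sum to one over the children of $u$. Use them as transition probabilities for a random path $o=u_0,u_1,\dots,u_D$. Let $\pi_u$ be the probability, given $\hat x$ and the frames, that the path visits $u$.

*First, a small gradient forces accurate estimates along the path.* Every visited non-root node has $|\tau_{u,0}|\le1$, so $\omega_{u,0}=1$ along the path. By (7), a visited child $u'$ of $u$ has

$$r_{u'}=Y_{u'}-\|Y_u\|\,a_{u'}w_{u',0}.$$

Put $U_j=Y_{u_j}/\sqrt{\pi_{u_j}}$, with the convention $\|U_{-1}\|=1$. Then

$$e_j\triangleq\big\|U_j-\|U_{j-1}\|\,w_{u_j,0}\big\|=\|r_{u_j}\|/\sqrt{\pi_{u_j}} .$$

The mean of $\sum_je_j^2$ over the path is therefore at most $\|r\|^2$.

Suppose $\|\nabla f(\hat x)\|\le1/D$. By Lemma 6 and Markov's inequality, $\sum_je_j^2\le8/D^2$ with conditional probability at least $1/2$. In that case $\sum_je_j\le1/4$. The triangle inequality then gives $\|U_j\|\le5/4$ and $\langle U_j,w_{u_j,0}\rangle\ge3/4$, so

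$$\langle q_{u_j},w_{u_j,0}\rangle\ge\tfrac12\qquad\text{for all }j<D. \tag{13}$$

*Second, one direction at each node is hidden from the learner.* Let $S_u$ be the set of indices in $S$ that are live at $u$. It is determined by the frames at the strict ancestors of $u$. Define

$$\zeta_u\triangleq s\,w_{u,0}-\sum_{z\in S_u}w_{u,z}.$$

Then $\|\zeta_u\|^2=s^2+|S_u|\le D$, and $\langle\zeta_u,c_{u,z}\rangle=0$ for $z\in S_u$.

Condition on the learner's randomness, on the frames at all nodes other than $u$, and on $\{c_{u,z}\}_{z\in S_u}$. This determines every observed loss. Indeed, for $z\in S\setminus S_u$, the vector $c_{u,z}$ could enter (9) in only two ways:

1. It appears in the map (7) of the parent $\bar u$ of $u$, multiplied by $\omega_{\bar u,z}\phi(\tau_{u,z})$. This coefficient is zero, since otherwise $z$ would be live at $u$.
2. It affects the maps (7) of $u$ and its descendants. These maps are zero because their weights $\omega$ are zero.

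The conditioning therefore determines $\hat x$ and $q_u$. It also determines $\pi_u$, which depends only on $\hat x$ and the frames at strict ancestors of $u$.

The conditional law of the frame at $u$ is invariant under orthogonal maps that fix $\{c_{u,z}\}_{z\in S_u}$. So $\zeta_u$ is uniform on a sphere in a subspace of dimension at least $d-D$, and

$$\mathbb E\big[\pi_u\langle q_u,\zeta_u\rangle^2\big]\le\frac{D}{d-D}\,\mathbb E[\pi_u].$$

Sum over $|u|<D$ and apply Markov's inequality. Except with probability $16D^2/(s^2(d-D))\le1/8$, the path satisfies

$$|\langle q_{u_j},\zeta_{u_j}\rangle|\le s/4\qquad\text{for all }j<D. \tag{14}$$

*Third, (13) and (14) cannot both hold.* Suppose they do. Let $u=u_j$ and $u'=u_{j+1}=(u,v,k)$. Then

$$\sum_{z\in S_u}\langle q_u,w_{u,z}\rangle=s\langle q_u,w_{u,0}\rangle-\langle q_u,\zeta_u\rangle\ge s/4 .$$

Some $z\in S_u$ therefore has $\langle q_u,w_{u,z}\rangle\ge s/(4D)$. Since $\|v-q_u\|\le h$ and $|\tau_{u',0}|\le1$, equation (8) gives

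$$\tau_{u',z}\ge-1+\frac sh\Big(\frac{s}{4D}-h\Big)=\frac D4-1-s\ge2 .$$

So $z$ is not live at $u'$. The live set thus loses an index at each of the $D$ steps, contradicting $|S|<D$.

Combining the three parts gives $\frac12\mathbb P\{\|\nabla f(\hat x)\|\le1/D\}\le\frac18$. ∎

## 4 Finding Stationary Points With Samples Re-Used

We now multiply the bound of Section 3 by $\sigma^2/\epsilon^2$ at no further cost in smoothness. We take independent copies of the problem and let each sample describe only one copy. This keeps the variance bounded only if the gradients are bounded, so we first truncate the losses.

### 4.1 Bounding the Gradients

Let $\ell^*(\cdot,z)$ be the convex conjugate of (9), and define

$$\tilde\ell(x,z)\triangleq\max_{\|g\|\le2/D}\{\langle g,x\rangle-\ell^*(g,z)\},\qquad\tilde f\triangleq\mathbb E_z\tilde\ell(\cdot,z).$$

By Lemma 5, $\ell^*(\cdot,z)$ is finite and $(1/H_0)$-strongly convex. So $\tilde\ell(\cdot,z)$ is convex, coercive and $(2/D)$-Lipschitz, with $H_0$-Lipschitz gradient. Its gradient is the maximizing $g$, which equals $\nabla\ell(x,z)$ whenever $\|\nabla\ell(x,z)\|\le2/D$.

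**Lemma 8.** *If $\|\nabla f(x)\|>1/D$, then $\|\nabla\tilde f(x)\|\ge1/(2D)$. Moreover, $\tilde f$ has a minimizer of norm at most $5$.*

*Proof.* The quantity $\|\nabla f(\operatorname{prox}_{\lambda f}(x))\|$ is continuous in $\lambda$. It tends to $\|\nabla f(x)\|$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Hence there are $\lambda>0$ and $x'$ with

$$x-x'=\lambda\nabla f(x'),\qquad\|\nabla f(x')\|=1/D.$$

If $\nabla\tilde\ell(x',z)\ne\nabla\ell(x',z)$, then $\|\nabla\ell(x',z)\|>2/D$, and so

$$\|\nabla\tilde\ell(x',z)-\nabla\ell(x',z)\|\le2\|\nabla\ell(x',z)\|\le4\|\nabla\ell(x',z)-\nabla f(x')\| .$$

By (10), $\nabla\ell(x',z)$ has variance at most $D^{-4}$. Thus $\|\nabla\tilde f(x')-\nabla f(x')\|\le4D^{-2}$.

Monotonicity of $\nabla\tilde f$ gives $\langle\nabla\tilde f(x)-\nabla\tilde f(x'),\nabla f(x')\rangle\ge0$. Therefore

$$\|\nabla\tilde f(x)\|\ge D^{-1}-4D^{-2}\ge1/(2D).$$

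By coercivity, $\tilde f$ has a minimizer $\tilde x$. The first claim shows that $\|\nabla f(\tilde x)\|\le1/D$. Strong convexity of $f$ then gives $\|\tilde x\|\le2\|\nabla f(\tilde x)-\nabla f(0)\|\le5$. ∎

### 4.2 Combining Independent Copies

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ such that, for $\sigma\ge10\epsilon$ and $\kappa\ge\kappa_0$,*

$$K^*\ge c\,\frac{\sigma^2}{\epsilon^2}\,\frac{\ln\kappa}{\ln\ln\kappa}.$$

*This holds even if every loss is required to be $\sigma$-Lipschitz.*

*Proof.* Let $m=\lfloor\sigma^2/(100\epsilon^2)\rfloor$, and let $D$ be the largest integer with $D^{117D}\le\kappa$. Then $D=\Theta(\ln\kappa/\ln\ln\kappa)$, and $D$ is as large as required when $\kappa_0$ is large.

Draw $m$ independent copies of the construction, with risks $f_i$, truncated losses $\tilde\ell_i$ and truncated risks $\tilde f_i$. A sample is a uniform pair $(i,z)$, and its loss at $x=(x^{(1)},\dots,x^{(m)})$ is $m\,\tilde\ell_i(x^{(i)},z)$. The risk is

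$$F(x)=\sum_{i=1}^m\tilde f_i(x^{(i)}).$$

Put $\epsilon_0=\sqrt m/(5D)$ and $R_0=5\sqrt m$. The gradient of $F$ is $H_0$-Lipschitz, and $F$ has a minimizer of norm at most $R_0$. Each loss is convex with Lipschitz constant $2m/D=10\sqrt m\,\epsilon_0$.

Consider any learner with $K\le mD/4$ samples, and fix $i$. With probability at least $3/4$, fewer than $D$ samples belong to copy $i$. Condition on such sampled pairs and on all other copies. Each truncated loss is a function of the original loss, so Lemma 7 applies to $\hat x^{(i)}$. Together with Lemma 8, it gives

$$\mathbb P\big\{\|\nabla\tilde f_i(\hat x^{(i)})\|\ge1/(2D)\big\}\ge\tfrac34\cdot\tfrac34\ge\tfrac12 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\|\nabla F(\hat x)\|\ge\frac1{\sqrt m}\sum_{i=1}^m\mathbb E\|\nabla\tilde f_i(\hat x^{(i)})\|\ge\frac{\sqrt m}{4D}>\epsilon_0 .$$

This expectation includes the frames, so the learner misses accuracy $\epsilon_0$ for some fixed choice of them.

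Finally, replace every loss $L$ by $x\mapsto\frac{\epsilon R}{\epsilon_0R_0}L(R_0x/R)$. Gradients are multiplied by $\epsilon/\epsilon_0$, so the accuracy $\epsilon_0$ becomes $\epsilon$. The losses now have Lipschitz constant $10\sqrt m\,\epsilon\le\sigma$, which gives A.1. A minimizer has norm at most $R$, which gives A.3. The smoothness of the risk is at most

$$\frac{\epsilon}{R}\cdot\frac{H_0R_0}{\epsilon_0}=\frac{\epsilon}{R}\cdot50D^{116D+1}\le\frac\epsilon R\,D^{117D}\le H,$$

which gives A.2. Hence $K^*>mD/4$. ∎

*Remarks:* Letting $H\to\infty$ shows that no sample size depending only on $\sigma$, $R$ and $\epsilon$ suffices in all dimensions. The dimension used in Theorem 2 is $m\exp(D^{O(1)})$.

Foster et al. also consider the assumption $f(0)-\min f\le\Gamma$ in place of A.3. In that case (2) holds with $\kappa=H\Gamma/\epsilon^2$. For the upper bound, take $\lambda_0=2\Gamma/\delta^2$, which again gives $\|\nabla f(y)\|\le\delta$ in the proof of Lemma 3. For the lower bound, the rescaled risk is $10\epsilon$-Lipschitz, so it suffices to take $R=\Gamma/(10\epsilon)$.

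## 5 Conclusion

Following a sequence of smoothed problems and estimating only the change between them finds an $\epsilon$-stationary point with $O(\sigma^2\epsilon^{-2}\ln\kappa)$ samples. No learner can improve on this by more than a factor of order $\ln\ln\kappa$, however it re-uses its data. Smoothness is therefore necessary for a dimension-free sample bound. Whether the iterated logarithm belongs in the true rate remains open.

## Appendix A: Useful Derivative Bounds

The bounds below depend on the block dimension $d$, but not on the number of nodes. This is why each level of the tree costs only a factor $D^{O(1)}$ in smoothness.

**Lemma 9.** *For all frames, all $j<D$ and all $0\le z\le N$, the function $\Phi_j(\cdot,z)$ is continuously differentiable. Its gradient is $C\Lambda$-Lipschitz, has norm at most $C\Lambda\gamma^j$, and vanishes at the origin.*

*Proof.* The curve $\theta(t)=(\phi(t-k))_{k\in\mathbb Z}$ lies on the unit sphere of $\ell^2$, and its first two derivatives are bounded by $C$. Over the full grid, the vector $(\phi_v(q))_v$ is the tensor product $\bigotimes_{i=1}^d\theta(\sqrt d\,q_i/h)$. Along a unit direction $e$, the product rule bounds its first derivative by $C\sqrt d\,\|e\|_1/h\le Cd/h$ and its second derivative by $Cd^2/h^2$. Restricting to $V$ does not increase these norms.

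It follows that the map $q\mapsto(\|q\|\phi_v(q/\|q\|))_{v\in V}$ has first and second derivatives bounded by $C\Lambda$ at $\|q\|=1$. By (7), $T_{u,z}$ is this map followed by a linear map of norm at most $2$, so it satisfies the same bounds.

The function $\Psi_{u,z}$ is positively homogeneous of degree two. It is smooth away from $(0,0)$ and vanishes where $\|p\|\ge3\|q\|$. On the set $\|q\|=1$, $\|p\|\le3$, the first two derivatives of $\chi(\|p\|/\|q\|)$ are bounded by $C$. By the product rule and homogeneity, away from $(0,0)$,

$$|\Psi_{u,z}|\le6\|q\|^2,\qquad\|\nabla\Psi_{u,z}\|\le C\Lambda\|q\|,\qquad\|\nabla^2\Psi_{u,z}\|\le C\Lambda .$$

Hence $\Psi_{u,z}$ has zero gradient at $(0,0)$, and its gradient is $C\Lambda$-Lipschitz everywhere.

The summands of $Q(y)=\sum_{|u|=j}\Psi_{u,z}(y_u,y_{u+})$ involve disjoint variables. Therefore $|Q|\le6\|y_j\|^2$, $\|\nabla Q\|\le C\Lambda\|y_j\|$, and $\nabla Q$ is $C\Lambda$-Lipschitz.

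The cutoff $\chi(\gamma^{-j}\|y_j\|)$ is supported in $\|y_j\|\le3\gamma^j$. Its first and second derivatives are bounded by $C\gamma^{-j}$ and $C\gamma^{-2j}$. Applying the product rule to this cutoff and $Q$ gives all the claims. ∎
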